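# A sharp leverage condition for the strong consistency of estimating equations with time-evolving clustered data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalized estimating equations for a cluster observed over time, with covariates that may be unbounded and may depend on the past. Let $H_n$ be the information matrix under working independence and let $\gamma_n=\max x_{ij}^TH_n^{-1}x_{ij}$ be the maximal leverage. For the usual links, and under second moments only, strongly consistent roots exist whenever $\gamma_n\psi(\log\lambda_{\max}(H_n))\to0$ for a regularly growing function $\psi$ with $\sum 1/\psi(k)<\infty$. No polynomial relation between the extreme eigenvalues and no equicontinuity of derivatives is needed. The series test is exact. If the series diverges, there is a Poisson model with a non-random design that satisfies the condition, in which the equation infinitely often has no root near the true parameter, although working independence remains consistent. We also obtain rates of convergence and treat clusters of unbounded size.

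## 1. Introduction

When several related time series of counts or binary outcomes are observed together, it is common to regress each response on past responses and on exogenous variables. The resulting covariates are random and often unbounded. The dependence among the series is usually left unspecified and is replaced by a working correlation matrix, as in the generalized estimating equations (GEE) of Liang and Zeger [15].

Dumitrescu and Schiopu-Kratina [10] developed an asymptotic theory for this setting, extending results for independent clusters in [17] and [3]. Write $\lambda_{\min}$ and $\lambda_{\max}$ for the extreme eigenvalues of the information matrix. Their Theorems 4.3 and 4.6 give strongly consistent roots if $\lambda_{\min}\to\infty$,
$$\lambda_{\min}\ge c\,\lambda_{\max}^{1/2+\delta},\tag{1}$$
and the normalized derivatives of the estimating functions are asymptotically equicontinuous. Their sufficient conditions for equicontinuity include $\gamma_n\lambda_{\max}=O(1)$, where $\gamma_n$ is the maximal leverage. This forces both the covariates and the ratio $\lambda_{\max}/\lambda_{\min}$ to be bounded.

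For multivariate responses and bounded adaptive covariates, the weakest condition known to us is that of Yin, Zhang and Zhao [18], as stated in [7, Section 2]. It replaces $\lambda_{\max}^{\delta}$ in (1) by logarithmic factors. For a scalar response and errors with a conditional moment of order above two, $\log\lambda_{\max}=o(\lambda_{\min})$ is enough. This was proved by Lai and Wei [13] for least squares, and by Chen, Hu and Ying [6] for natural links and bounded covariates. General scalar links with bounded covariates are studied in [5] and [9]. A logarithmic condition for a recursive estimator in a nonlinear vector autoregression appears in [19].

The GEE is harder to treat than the equations of [13] and [6]. In general it is neither monotone nor a gradient, and its weights can grow exponentially with the covariates on every fixed neighbourhood of the true parameter. We show that, nevertheless, the single condition
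$$\gamma_n(\log\lambda_{\max})^{1+\delta}\to0\tag{2}$$
can replace both (1) and equicontinuity. More generally, $t^{1+\delta}$ in (2) can be replaced by a regularly growing function $\psi(t)$ if and only if $\sum1/\psi(k)<\infty$. The working correlation may be estimated from the whole sample, and its Lipschitz constants enter only through their logarithms.

The main tool is a self-normalized martingale bound that is uniform in the parameter. Uniform bounds under finite moments were recently obtained in [14, Lemma 4] for general Lipschitz families, with polynomial growth. For the martingale transforms arising here, the growth is logarithmic.

Section 2 describes the model. Section 3 contains the uniform bound, a theorem for general estimating functions, our main result (Theorem 3.4), and a version for large clusters (Theorem 3.7). Section 4 shows that the conditions are sharp already for independent clusters. The uniform bound is proved in the Appendix.

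## 2. Model assumptions

Let $\{\mathcal F_i\}_{i\ge0}$ be a filtration on a complete probability space and write $\mathrm E_{i-1}=\mathrm E(\cdot\mid\mathcal F_{i-1})$. At time $i$ we observe an $\mathcal F_i$-measurable response $y_i=(y_{i1},\dots,y_{im_i})^T$. The $m_i\times p$ matrix $X_i$, with rows $x_{ij}^T$, is predictable, that is, $\mathcal F_{i-1}$-measurable. As in [10],
$$\mathrm E_{i-1}y_{ij}=\mu(x_{ij}^T\beta_0),\qquad \mathrm{Var}(y_{ij}\mid\mathcal F_{i-1})=\mu'(x_{ij}^T\beta_0),$$
where $\mu\in C^2(\mathbb R)$ and $\mu'>0$. We fix a closed ball $B$, centred at $\beta_0$, inside the parameter set.

Let $\mu_i(\beta)$ be the vector with entries $\mu(x_{ij}^T\beta)$ and $A_i(\beta)$ the diagonal matrix with entries $\mu'(x_{ij}^T\beta)$. Put $\mu_i=\mu_i(\beta_0)$ and $A_i=A_i(\beta_0)$. The Pearson residual $\varepsilon_i=A_i^{-1/2}(y_i-\mu_i)$ has conditional covariance $\bar R_i$, the true correlation matrix, which may be singular.

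We study the estimating functions
$$g_n(\beta)=\sum_{i=1}^nX_i^TA_i(\beta)^{1/2}\,\mathcal R_i(\hat\alpha_n(\beta))^{-1}A_i(\beta)^{-1/2}[y_i-\mu_i(\beta)].\tag{3}$$
Here $\mathcal R_i(\alpha)$ is predictable, symmetric and positive definite for each value of a finite-dimensional parameter $\alpha$. The random function $\hat\alpha_n$ is continuous in $\beta$ and may depend on all the data. The choice $\hat\alpha_n(\beta)=\beta$ gives the equations of [10]. The choice $\mathcal R_i=I$ gives the working independence function $g_n^{\rm ind}$. We use the following assumption.

**(E)** There are a non-random compact set $\mathcal A$ and constants $0<c_1\le c_2$ such that, almost surely, $\hat\alpha_n(B)\subset\mathcal A$ for all large $n$, each $\mathcal R_i$ is Lipschitz on $\mathcal A$, and $c_1I\le\mathcal R_i(\alpha)\le c_2I$ for all $i$ and all $\alpha\in\mathcal A$.

Let $\Lambda_n$ be one plus the largest Lipschitz constant of $\mathcal R_1,\dots,\mathcal R_n$ on $\mathcal A$, and let
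$$H_n=\sum_{i=1}^nX_i^TA_iX_i,\qquad \gamma_n=\max_{i\le n,\,j\le m_i}x_{ij}^TH_n^{-1}x_{ij},\qquad \kappa_n=\sup_{\beta\in B}\max_{i\le n,\,j\le m_i}\left|\frac{\mu''(x_{ij}^T\beta)}{\mu'(x_{ij}^T\beta)}\right|.$$
We have $\kappa_n=0$ for the identity link and $\kappa_n\le1$ for the logistic and exponential links.

For a positive semidefinite matrix $M$, write $\|h\|_M^2=h^TMh$ and $L(M)=\log(e+\lambda_{\max}(M))$. A *gauge* is a nondecreasing function $\psi$ on $[1,\infty)$ with $\psi(t)\ge t$ and $\sup_t\psi(2t)/\psi(t)<\infty$. It is *summable* if $\sum_k1/\psi(k)<\infty$. The letter $C$ denotes non-random constants, whereas constants implied by $O(\cdot)$ may be random.

## 3. Existence and strong consistency

Throughout this section, $h=\beta-\beta_0$. We use the following form of Brouwer's theorem [16, Theorem 6.3.4]. If $g$ is continuous on a closed ellipsoid centred at $\beta_0$ and $h^Tg(\beta)<0$ on its boundary, then $g$ has a root in the ellipsoid.

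We first consider a general family of martingale transforms, indexed by a non-random compact set $\Theta\subset\mathbb R^d$:
$$S_n(t)=\sum_{i=1}^nZ_i^T\xi_i(t),\qquad G_n=I+\sum_{i=1}^nZ_i^TZ_i.$$

**(U)** The matrices $Z_i$ are predictable and have $p$ columns. For each $t$, the vectors $\xi_i(t)$ are martingale differences. There are adapted variables $\eta_i$ with $\mathrm E_{i-1}\eta_i^2\le C$, and a predictable nondecreasing sequence $1\le\Delta_i<\infty$, such that almost surely, for all $t,t'\in\Theta$,
$$\|\xi_i(t)\|\le\eta_i,\qquad\|\xi_i(t)-\xi_i(t')\|\le\Delta_i\eta_i\|t-t'\|.$$

**Lemma 3.1.** *Assume (U) and let $\psi$ be a summable gauge. Then*
$$\sup_{t\in\Theta}\|S_n(t)\|^2_{G_n^{-1}}=O\big(\psi(L(G_n))+\log\Delta_n\big)\quad a.s.$$
*If $\mathrm E_{i-1}\eta_i^{2+\nu}\le C$ for some $\nu>0$, the same bound holds with $\psi(t)=t$.*

For a single value of $t$, bounds of this type are due to Lai and Wei [13]. The point of the lemma is that the supremum costs only the additive term $\log\Delta_n$, although no exponential moments are assumed.

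**Theorem 3.2.** *Let $S_n$ and $\psi$ be as in Lemma 3.1. Let $g_n$ be any continuous random functions on $B$ of the form $g_n(\beta)=S_n(t_n(\beta))+b_n(\beta)$, with random maps $t_n:B\to\Theta$ and $b_n:B\to\mathbb R^p$. Suppose that, almost surely, there are closed ellipsoids $U_n\subset B$, centred at $\beta_0$ and with diameters tending to zero, such that*
$$\inf_{\beta\in\partial U_n}\frac{-h^Tb_n(\beta)}{\|h\|_{G_n}\,[\psi(L(G_n))+\log\Delta_n]^{1/2}}\longrightarrow\infty.\tag{4}$$
*Then, almost surely, $g_n$ has a root $\hat\beta_n$ for all large $n$, and $\hat\beta_n\to\beta_0$.*

**Proof.** We have $|h^TS_n(t)|\le\|h\|_{G_n}\|S_n(t)\|_{G_n^{-1}}$. By Lemma 3.1 and (4), $h^Tg_n(\beta)<0$ on $\partial U_n$ for all large $n$, so $U_n$ contains a root. Take $\hat\beta_n$ to be the root nearest to $\beta_0$. Here and below, ties are broken lexicographically, which gives a measurable choice. $\square$

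**Remark 3.3.** Theorem 3.2 contains Theorem 4.3 of [10]. There, $g_n(\beta_0)=\sum_{i\le n} u_i$ is a martingale with predictable variation $V_n$. Let $Z_i=(\mathrm E_{i-1}u_iu_i^T)^{1/2}$ and $\xi_i=Z_i^{\dagger}u_i$, where $\dagger$ denotes the Moore–Penrose inverse. Then $\mathrm E_{i-1}\|\xi_i\|^2\le p$, $G_n=I+V_n$ and $b_n(\beta)=g_n(\beta)-g_n(\beta_0)$.

Put $\lambda_n=\lambda_{\max}(V_n)$. Under conditions (I) and (S) of [10], $\lambda_n\to\infty$ and $h^Tb_n(\beta)\le-c\lambda_n^{1/2+\delta}\|h\|^2$ on a random ball, for all large $n$. Hence (4) holds with $\psi(t)=t^2$ on balls of radius $\lambda_n^{-\delta/2}$.

For the equations (3), the drift can be bounded directly, and no hypothesis on the derivative of $g_n$ remains.

**Theorem 3.4.** *Assume (E) and $\sup_im_i<\infty$. Let $\psi$ be a summable gauge, put $\ell_n=\psi(L(H_n))+\log\Lambda_n$, and assume that, almost surely, $H_n$ is eventually nonsingular and*
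$$(L_\psi)\qquad\qquad\Big(\kappa_n^2\gamma_n+\frac1{\lambda_{\min}(H_n)}\Big)\ell_n\longrightarrow0.$$
*Then there are random vectors $\hat\beta_n$ and a random integer $n_0$ such that, almost surely:*

*(a) $g_n(\hat\beta_n)=0$ for all $n\ge n_0$.*

*(b) $\|\hat\beta_n-\beta_0\|_{H_n}^2=O(\ell_n)$. In particular, $\hat\beta_n\to\beta_0$.*

*(c) Statement (b) holds uniformly over all roots of $g_n$ in*
$$\mathcal N_n=\Big\{\beta\in B:\ \kappa_n\max_{i\le n,\,j}|x_{ij}^Th|\le\delta_0\Big\},\qquad\delta_0=\tfrac12\log\Big(1+\frac{c_1}{2c_2}\Big).$$

*(d) For large $n$, $g_n^{\rm ind}$ has a unique root $\tilde\beta_n$. One may take for $\hat\beta_n$ the root of $g_n$ nearest to $\tilde\beta_n$ in the norm given by $\tilde H_n=\sum_{i\le n}X_i^TA_i(\tilde\beta_n)X_i$.*

*If $\mathrm E_{i-1}\|\varepsilon_i\|^{2+\nu}\le C$ for some $\nu>0$, the theorem also holds with $\psi(t)=t$.*

**Proof.** Let $Z_i=A_i^{1/2}X_i$, and define the diagonal matrices
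$$D_i(\beta)=A_i(\beta)^{1/2}A_i^{-1/2},\qquad\bar D_i(\beta)=\int_0^1D_i(\beta_0+uh)^2\,du.$$
Then $\mu_i(\beta)-\mu_i=A_i^{1/2}\bar D_i(\beta)Z_ih$. Suppressing the arguments of $D_i$, $\bar D_i$ and $\mathcal R_i$, we obtain
$$g_n(\beta)=\sum_{i=1}^nZ_i^TD_i\mathcal R_i^{-1}D_i^{-1}\varepsilon_i-\sum_{i=1}^nZ_i^TD_i\mathcal R_i^{-1}D_i^{-1}\bar D_iZ_ih.\tag{5}$$

We start with the second sum. For $\beta\in\mathcal N_n$ and $i\le n$, the diagonal entries of $D_i^2$ and $\bar D_i$ lie in $[e^{-\delta_0},e^{\delta_0}]$. Thus $\|D_i-I\|\le e^{\delta_0/2}-1$ and $\|D_i^{-1}\bar D_i-I\|\le e^{3\delta_0/2}-1$. For large $n$, (E) therefore gives
$$\|D_i\mathcal R_i^{-1}D_i^{-1}\bar D_i-\mathcal R_i^{-1}\|\le\frac{e^{2\delta_0}-1}{c_1}=\frac1{2c_2},\qquad \mathcal R_i^{-1}\ge\frac1{c_2}I.\tag{6}$$

For the first sum, let $\tilde D_i(\beta)$ be obtained by projecting each diagonal entry of $D_i(\beta)$ onto $[e^{-1/2},e^{1/2}]$. Since $\delta_0<1$, we have $\tilde D_i=D_i$ on $\mathcal N_n$ for $i\le n$. The logarithm of the $j$th diagonal entry of $\tilde D_i$ is Lipschitz on $B$, with constant $\kappa_i\|x_{ij}\|/2$. Hence
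$$\xi_i(\beta,\alpha)=\tilde D_i(\beta)\mathcal R_i(\alpha)^{-1}\tilde D_i(\beta)^{-1}\varepsilon_i$$
satisfies (U) on $\Theta=B\times\mathcal A$, with $\eta_i=C\|\varepsilon_i\|$ and $\Delta_n=\Lambda_n+\kappa_n\max_{i\le n,j}\|x_{ij}\|$.

By $(L_\psi)$, for large $n$ we have $G_n=I+H_n\le2H_n$ and
$$\kappa_n^2\max_{i\le n,\,j}\|x_{ij}\|^2\le\kappa_n^2\gamma_n\lambda_{\max}(H_n)\le\lambda_{\max}(H_n).$$
So the bound in Lemma 3.1 is $O(\ell_n)$. Combining it with (5) and (6), we find a finite random $Y>0$ such that, for all large $n$,
$$h^Tg_n(\beta)\le Y\ell_n^{1/2}\|h\|_{H_n}-\frac1{2c_2}\|h\|_{H_n}^2,\qquad\beta\in\mathcal N_n.\tag{7}$$
Every root in $\mathcal N_n$ therefore satisfies $\|h\|_{H_n}\le2c_2Y\ell_n^{1/2}$. Moreover,
$$\kappa_n|x_{ij}^Th|\le\kappa_n\gamma_n^{1/2}\|h\|_{H_n},\qquad\|h\|\le\lambda_{\min}(H_n)^{-1/2}\|h\|_{H_n}.\tag{8}$$
By $(L_\psi)$, the ellipsoid $\|h\|_{H_n}\le3c_2Y\ell_n^{1/2}$ shrinks to $\beta_0$ and is eventually contained in $\mathcal N_n$. The right side of (7) is negative on its boundary, so it contains a root. This proves (a), (b) and (c).

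When $H_n$ is nonsingular, $-g_n^{\rm ind}$ is strictly monotone, so it has at most one root. By the case $\mathcal R_i=I$, the root exists for large $n$ and satisfies (b). By (8), eventually $e^{-1}H_n\le\tilde H_n\le eH_n$. Consider the closed $\tilde H_n$-ball centred at $\tilde\beta_n$ whose boundary passes through the root found above. All its points satisfy $\|h\|_{H_n}^2=O(\ell_n)$, so it eventually lies in $B$. By compactness it contains a nearest root, which proves (d).

The last assertion follows in the same way from the second part of Lemma 3.1. $\square$

**Remark 3.5.** Once $H_n$ is nonsingular, some $p$ of the observed covariates form a basis. Expanding the coordinate vectors in this fixed basis gives
$$1/\lambda_{\min}(H_n)\le\operatorname{tr}H_n^{-1}=O(\gamma_n).\tag{9}$$
So if $\kappa_n$ is bounded, as condition (AH) of [10] requires, $(L_\psi)$ follows from $\gamma_n\ell_n\to0$. If in addition $\Lambda_n$ grows at most polynomially in $\lambda_{\max}(H_n)$, then (2) suffices. For bounded covariates, or for the identity link, $(L_\psi)$ reduces to $\ell_n=o(\lambda_{\min}(H_n))$.

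Compared with Theorem 4.6 of [10], we do not use (1), the equicontinuity condition $(S')(i)$, the lower bound $(H')$ on $\bar R_i$, or the third derivative of $\mu$. We do not claim that their high-level condition $(S')(i)$ implies $(L_\psi)$. Also, (E) bounds the working matrices on a neighbourhood, and not only at $\beta_0$. The use of leverage to compare variances at nearby parameters, as in (6) and (8), is classical; see [11], [17] and [2].

**Example 3.6.** Consider binary clusters of fixed size, the logistic link, and a fixed working correlation matrix. Suppose that $\{X_i\}$ is stationary and ergodic, that $\mathrm E(X_1^TA_1X_1)$ is positive definite, and that $\mathrm E\|X_1\|^2\log^2(e+\|X_1\|)<\infty$. Then $H_n/n$ converges to a positive definite matrix. By the Borel–Cantelli lemma, $\max_{i\le n}\|X_i\|^2=o(n/\log^2n)$. Thus Theorem 3.4 applies with $\psi(t)=t^2$, without any exponential moment of the covariates.

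For smooth links and working matrices that do not involve $\beta$, both (E) and the bound on the cluster sizes can be removed. Let $\pi_i$ be the condition number of $\mathcal R_i$. Following the normalization in [17], put
$$K_n=\sum_{i=1}^nX_i^TA_i^{1/2}\mathcal R_i^{-1}A_i^{1/2}X_i,\qquad\tau_n=1\vee\max_{i\le n}\lambda_{\max}(\mathcal R_i^{-1}\bar R_i),\qquad\gamma_n^*=\max_{i\le n,\,j}\pi_i\,x_{ij}^TK_n^{-1}x_{ij}.$$

**Theorem 3.7.** *Let the $m_i$ be arbitrary, and let the $\mathcal R_i$ be predictable positive definite matrices that do not depend on $\alpha$. Assume that $\log\mu'$ has bounded continuous derivatives of orders $1,\dots,s$, where $s=\lfloor p/2\rfloor+2$. Let $\psi$ be a summable gauge and $\ell_n^*=\tau_n\psi(L(K_n))$. Suppose that, almost surely, $K_n$ is eventually nonsingular and $\gamma_n^*\ell_n^*\to0$. Then, almost surely, $g_n$ has a root $\hat\beta_n$ for all large $n$, with*
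$$\|\hat\beta_n-\beta_0\|_{K_n}^2=O(\ell_n^*),\qquad\hat\beta_n\to\beta_0.$$

The identity, logistic and exponential links satisfy the smoothness assumption.

**Proof.** For a diagonal matrix $D$, write $D^\sharp=\mathcal R_i^{1/2}D\mathcal R_i^{-1/2}$ and $D^\flat=\mathcal R_i^{-1/2}D\mathcal R_i^{1/2}$. Both have norm at most $\pi_i^{1/2}\|D\|$. Put
$$Q_i=\mathcal R_i^{-1/2}A_i^{1/2}X_i,\qquad\tilde\varepsilon_i=\mathcal R_i^{-1/2}\varepsilon_i,\qquad W_i(\beta)=D_i(\beta)^\sharp\,(D_i(\beta)^{-1})^\flat.$$
Then $K_n=\sum_{i\le n} Q_i^TQ_i$, the conditional covariance of $\tilde\varepsilon_i$ is at most $\tau_iI$, and (5) becomes
$$g_n(\beta)=\sum_{i=1}^nQ_i^TW_i(\beta)\tilde\varepsilon_i-\sum_{i=1}^nQ_i^TW_i(\beta)\bar D_i(\beta)^\flat Q_ih.\tag{10}$$
Introduce the norm $|h|_i=\max\{\|h\|,\ \pi_i^{1/2}\max_j|x_{ij}^Th|\}$. If $|h|_i\le1$, each of $D_i$, $D_i^{-1}$ and $\bar D_i$ is within $C\pi_i^{-1/2}|h|_i$ of $I$. Consequently,
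$$\|W_i(\beta)\bar D_i(\beta)^\flat-I\|\le C|h|_i.\tag{11}$$

By John's theorem on the maximal inscribed ellipsoid, there is a positive definite matrix $T_i$ with $|T_iu|_i\le\|u\|\le p^{1/2}|T_iu|_i$ for all $u$. This ellipsoid depends continuously on the norm, so $T_i$ is predictable. Note that $\|T_ix_{ij}\|\le\pi_i^{-1/2}$. Hence, on $\|u\|\le1$, the matrices $D_i(\beta_0+T_iu)^{\pm1}-I$ and their $u$-derivatives up to order $s$ have norm at most $C\pi_i^{-1/2}$. It follows that $W_i(\beta_0+T_iu)$ and its derivatives up to order $s$ are bounded by $C$.

Use the polar decomposition to write $Q_i^T=(Q_i^TQ_i)^{1/2}P_i$, where $P_i$ is a predictable $p\times m_i$ matrix with $\|P_i\|\le1$. Define
$$F_i(u)=\tau_i^{-1/2}P_iW_i(\beta_0+T_iu)\tilde\varepsilon_i\in\mathbb R^p.$$
Every partial derivative of $F_i$ of order at most $s$ has conditional covariance at most $CI_p$ on the unit ball. Let $\eta_i$ be the sum of the supremum norm and the Lipschitz constant of $F_i$ on that ball. Since $s>p/2+1$, Sobolev's embedding $W^{s,2}\subset C^1$ gives $\mathrm E_{i-1}\eta_i^2\le C$.

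Let $\Pi$ be the projection onto the unit ball. Assumption (U) holds on $\Theta=B$, with
$$\xi_i(\beta)=F_i(\Pi(T_i^{-1}h)),\qquad Z_i=(\tau_iQ_i^TQ_i)^{1/2},\qquad\Delta_n=\max_{i\le n}\|T_i^{-1}\|.$$
As in (9), $1/\lambda_{\min}(K_n)=O(\gamma_n^*)$. So, for large $n$, we have $\tau_n\le\lambda_{\min}(K_n)$, $G_n\le2\tau_nK_n$ and $\Delta_n^2\le p\lambda_{\max}(K_n)$. The bound in Lemma 3.1 is thus $O(\psi(L(K_n)))$.

If $\max_{i\le n}|h|_i\le p^{-1/2}$, the first sum in (10) equals $S_n(\beta)$. By (11), there are a constant $\delta_1>0$ and a finite random $Y>0$ such that, for large $n$,
$$h^Tg_n(\beta)\le Y(\ell_n^*)^{1/2}\|h\|_{K_n}-\tfrac12\|h\|_{K_n}^2\quad\text{if }\beta\in B\text{ and }\max_{i\le n}|h|_i\le\delta_1.$$
Finally, $\max_{i\le n}|h|_i^2\le O(\gamma_n^*)\|h\|^2_{K_n}$. So the ellipsoid $\|h\|_{K_n}\le3Y(\ell_n^*)^{1/2}$ shrinks to $\beta_0$, eventually lies in this region, and contains a root. $\square$

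## 4. Sharpness in the case of independent clusters

Together with Theorem 3.4, the next result shows that $(L_\psi)$ guarantees strongly consistent roots if and only if the gauge $\psi$ is summable. The obstruction comes from the clustering. A rare event produces a large Pearson residual, and the working correlation passes it to another unit of the cluster, which has a large covariate.

**Theorem 4.1.** *Let $\psi$ be a gauge that is not summable, and let $0<\rho<1$. Take $p=m_i=2$, $\mu=\exp$, $\beta_0=(1,0)^T$, independent Poisson responses, and the fixed working correlation matrix with off-diagonal entry $\rho$. There is a non-random design for which:*

*(a) both eigenvalues of $H_n$ are of exact order $n$, and $(L_\psi)$ holds;*

*(b) almost surely, for infinitely many $n$, $g_n$ has no root in the half-plane $\{\beta:\beta_1\ge0\}$;*

*(c) the root of $g_n^{\rm ind}$ exists for all large $n$ and is strongly consistent.*

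**Proof.** Let $\omega_k=1+\sum_{j\le k}1/\psi(j)$ and $N_k=\lceil\omega_k\psi(k)\rceil$. Then $\omega_k\to\infty$, and $\sum1/N_k=\infty$ by the Abel–Dini theorem. The sequence $N_k$ is nondecreasing and of polynomial growth, with $N_k\ge k$ and $N_{k+1}\le CN_k$. Put
$$b=50/\rho,\qquad M=b^{3/2},\qquad a_k=2\log(MN_k).$$
The design proceeds in stages. Stage $k$ consists of $N_k$ rounds, and each round contains the following clusters.

| Type | Number | First covariate | Second covariate |
|---|---|---|---|
| I | $4^k$ | $(1,0)$ | $(1,0)$ |
| II | $1$ | $(0,-2^k)$ | $(0,-3\cdot2^k)$ |
| III | $1$ | $(-a_k,0)$ | $(0,-2^k)$ |

*(a)* A round of stage $k$ adds $\operatorname{diag}(2e\cdot4^k+a_k^2e^{-a_k},\ 11\cdot4^k)$ to $H_n$. For $n$ in stage $k\ge2$, both $n$ and the eigenvalues of $H_n$ are therefore of exact order $4^kN_k$. It follows that $\gamma_n=O(1/N_k)$ and $L(H_n)=O(k)$, so $\gamma_n\psi(L(H_n))=O(1/\omega_k)\to0$. Since $\kappa_n=\Lambda_n=1$, $(L_\psi)$ holds.

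*(b)* The first response of a type III cluster in stage $k$ has mean $(MN_k)^{-2}$; we call it *rare*. Let $E_k$ be the event that some rare response of stage $k$ is nonzero. These events are independent, and $P(E_k)=1-\exp(-1/(M^2N_k))$. Hence infinitely many of them occur, almost surely.

The other three responses of types II and III have mean one. By Chernoff's bound and the Borel–Cantelli lemma, almost surely, for all large $j$, the total of each of them over stage $j$ lies in $[N_j/2,2N_j]$. Likewise, the rare responses of stage $j$ total at most $N_j$.

A cluster with covariates $x,x'$, responses $y,y'$ and fitted means $v,v'$ contributes to $(1-\rho^2)g_n(\beta)$ the vector
$$x\big[y-v-\rho\sqrt{v/v'}\,(y'-v')\big]+x'\big[y'-v'-\rho\sqrt{v'/v}\,(y-v)\big].\tag{12}$$
Let $\beta_1\ge0$ and $w_j=\exp(-2^j\beta_2)$. For a type II cluster of stage $j$, the second coordinate of (12), divided by $2^j$, is
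$$-y-3y'+\rho\Big(\frac{y'}{w_j}+3w_jy\Big)+3w_j^3-4\rho w_j^2+w_j\ \ge\ -y-3y'-1+\rho\Big(\frac{y'}{w_j}+w_jy\Big).$$
Here we used $w(3w-1)(w-1)\ge-1$ for $w>0$. For a type III cluster, $v=e^{-a_j\beta_1}\le1$, and the same quantity is
$$-y'+\rho y\sqrt{w_j/v}+w_j-\rho\sqrt{w_jv}\ \ge\ -y'-1+\rho y\sqrt{w_j}\,e^{a_j\beta_1/2}.$$
Type I clusters do not contribute to this coordinate.

Let $n$ be the last index of stage $k$. After multiplication by $2^j$, the negative terms in these lower bounds total at least $-12\cdot2^jN_j$ in each late stage $j$. Over all stages $j\le k$ they total at least $-25\cdot2^kN_k$, if $k$ is large. Keeping only the positive terms of stage $k$, we obtain on $E_k$
$$\frac{(1-\rho^2)g_n^{[2]}(\beta)}{2^kN_k}\ge-25+\frac\rho2\big(w_k+w_k^{-1}\big)+\rho M\sqrt{w_k}\,e^{a_k(\beta_1-1)/2},$$
where the superscript denotes the coordinate.

Suppose that $\beta$ is a root. Then $b^{-1}\le w_k\le b$, and
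$$e^{a_k(\beta_1-1)/2}\le\frac{25\sqrt b}{\rho M}=\frac12.$$
In particular, $0\le\beta_1\le1-1/a_k$.

We now examine the first coordinate. Let $n'\ge4^kN_k$ be the number of type I clusters up to time $n$. Since $e-e^{\beta_1}\ge1/a_k$, the law of the iterated logarithm shows that they contribute at least
$$(1-\rho)\big[2n'/a_k-O((n')^{2/3})\big].$$
Type II clusters contribute nothing. Since $w_j\le b$ for $j\le k$, a type III cluster of stage $j$ contributes at least $-a_j(y+\sqrt b)$, and these terms total at least $-O(ka_kN_k)$. Since $a_k=O(\log k)$, it follows that $g_n^{[1]}(\beta)>0$ once $k$ exceeds a random index that does not depend on $\beta$. This contradiction proves (b).

*(c)* Each coordinate of $g_n^{\rm ind}$ is a strictly decreasing function of the corresponding coordinate of $\beta$ alone. Fix $0<r<1$. At $\beta_1=1\pm r$, the type I terms total $(2+o(1))n'(e-e^{1\pm r})$, while the type III terms total $O(ka_kN_k)=o(n')$. So the first coordinate eventually changes sign on $[1-r,1+r]$.

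The second coordinate is a sum of terms $z(e^{-z\beta_2}-y)$, where $z\in\{2^j,3\cdot2^j\}$ in stage $j$. At $\beta_2=r$ it tends to $-\infty$, because $\sum ze^{-zr}<\infty$ and $\sum zy=\infty$. At $\beta_2=-r$ it tends to $+\infty$, because $y\le2N_j$ in late stages. Since $r$ is arbitrary, (c) follows. $\square$

**Remark 4.2.** The design satisfies (1) with $\delta=1/2$, as well as conditions (AH), (D), $(H')$ and $(E')$ of [10]. It shows that, with unbounded covariates, an arbitrarily small working correlation can destroy strong consistency.

Taking $\psi(t)=t$ shows that the moment condition in the last sentence of Theorem 3.4 cannot be dropped, even for Poisson data. When that moment condition holds, convergence to zero in $(L_\psi)$ still cannot be weakened to boundedness. This follows from Example 1 of [13], where least squares is inconsistent and $\lambda_{\min}$ is of exact order $\log\lambda_{\max}$.

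The term $\log\Lambda_n$ is also of the right order for part (c) of Theorem 3.4. We do not claim that it is necessary for parts (a) and (b).

**Proposition 4.3.** *There is a Gaussian linear model with $p=1$ and $\beta_0=0$, satisfying (E), $H_n=2n$ and $\log\Lambda_n=O(n)$, with the following property. Almost surely, every open subinterval of $[-1/16,1/16]$ contains a root of $g_n$ for all large $n$.*

**Proof.** Let $m_i=2$ and $x_{i1}=x_{i2}=1$, with independent standard normal responses. Put $w_i(\beta)=1+\frac13\cos(4^i\pi\beta)$, and take the working correlation to be $1/w_i(\beta)-1\in[-\frac14,\frac12]$. Then $\Lambda_n=O(4^n)$ and
$$g_n(\beta)=\sum_{i=1}^nw_i(\beta)(z_i-2\beta),\qquad z_i=y_{i1}+y_{i2}.$$
Every closed interval of length $\frac83 4^{-i}$ contains one of length $\frac83 4^{-i-1}$ on which $\cos(4^i\pi\beta)\ge\frac12$, and another on which $\cos(4^i\pi\beta)\le-\frac12$. By nested intervals, any given open interval contains points $\beta^+$ and $\beta^-$ with $\pm z_i\cos(4^i\pi\beta^\pm)\ge|z_i|/2$ for all large $i$. The strong law of large numbers, applied to $z_i$ and $|z_i|$, gives
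$$\liminf_n\ \pm\frac{g_n(\beta^\pm)}n\ge\frac{\mathrm E|z_1|}6-\frac83\cdot\frac1{16}>0,$$
since $\mathrm E|z_1|=2/\sqrt\pi>1$. So $g_n$ eventually has a root between $\beta^+$ and $\beta^-$. $\square$

## 5. Appendix

### 5.1. Proof of Lemma 3.1

Step 3 uses the method of mixtures [8, 1], with a truncation in the spirit of [8] and [4]. Step 4 is a standard chaining argument. Dividing time according to the growth of a determinant is also familiar; see [1]. The additional ingredient is inequality (16), which controls the truncation error for all directions at once. We obtain it by halving the accumulated matrix at the end of each block.

After rescaling $\xi_i$ and $\eta_i$, we may assume that $\mathrm E_{i-1}\eta_i^2\le1$. Put $\phi(x)=\min(x,x^2)$ for $x\ge0$.

*Step 1: blocks.* Start from $\sigma_0=0$ and $\Gamma_1=I$, and define recursively
$$\Gamma_{k,n}=\Gamma_k+\sum_{\sigma_{k-1}<i\le n}Z_i^TZ_i,$$
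$$\sigma_k=\inf\{n>\sigma_{k-1}:\det\Gamma_{k,n}\ge2^{p+1}\det\Gamma_k\},\qquad\Gamma_{k+1}=\tfrac12\Gamma_{k,\sigma_k}.$$
Let $J_k=\{i:\sigma_{k-1}<i\le\sigma_k\}$. If $\sigma_k=\infty$, all later blocks are empty. The event $\{i\in J_k\}$ belongs to $\mathcal F_{i-1}$.

Let $k_n$ be the index of the block containing $n$. Since $\det\Gamma_{k+1}\ge2\det\Gamma_k$ and $\Gamma_{k_n}\le G_n$,
$$k_n\le1+\log_2\det G_n\le3pL(G_n).\tag{13}$$

For $i\in J_k$, define the predictable variable $d_i=\operatorname{tr}(\Gamma_{k,i}^{-1}Z_i^TZ_i)$. The eigenvalues $\theta_1,\dots,\theta_p$ of $\Gamma_{k,i}^{-1}Z_i^TZ_i$ lie in $[0,1)$, and $\prod_l(1-\theta_l)=\det\Gamma_{k,i-1}/\det\Gamma_{k,i}$. Hence $d_i\le p$ and $d_i\le\log(\det\Gamma_{k,i}/\det\Gamma_{k,i-1})$. Using the first bound for $i=\sigma_k$ and the second for all other $i$, we get
$$\sum_{i\in J_k}d_i\le p+(p+1)\log2\le3p.$$

Fix $n$ and $h\in\mathbb R^p$, and let $s_k^2=h^T\Gamma_{k,\sigma_k\wedge n}h$ for $k\le k_n$. With the convention $s_0^2=2\|h\|^2$, we have $s_k^2=\frac12s_{k-1}^2+\sum_{i\in J_k,\,i\le n}\|Z_ih\|^2$. Summing this identity, and using the definition of $d_i$, gives
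$$\sum_{k=1}^{k_n}s_k^2\le2\|h\|_{G_n}^2,\qquad\|Z_ih\|\le d_i^{1/2}s_k\quad(i\in J_k,\ i\le n).\tag{14}$$

*Step 2: the truncation error.* Put $a_i=d_i^{1/2}\eta_i$, so that $\mathrm E_{i-1}a_i^2\le d_i$. For an integer $s\ge1$, let $v_i(s)=\min(sa_i^2,1)$. Since $e^v\le1+2v$ on $[0,1]$, we have $\mathrm E_{i-1}e^{v_i(s)}\le e^{2sd_i}$. The supermartingale property and Fatou's lemma give
$$\mathrm E\Big[\exp\sum_{i\in J_k}v_i(s)\ \Big|\ \mathcal F_{\sigma_{k-1}}\Big]\le e^{6ps}.$$
Define the $\mathcal F_{\sigma_k}$-measurable variables
$$\zeta_k'=\log\Big[1+\sum_{s\ge1}\exp\Big(\sum_{i\in J_k}v_i(s)-7ps\Big)\Big],\qquad\zeta_k''=\sum_{i\in J_k}a_i1_{\{a_i>1\}},\qquad\zeta_k=\zeta_k'+\zeta_k''.$$
Then $\mathrm E(e^{\zeta_k'}\mid\mathcal F_{\sigma_{k-1}})\le2$, and $\sum_{i\in J_k}v_i(s)\le7ps+\zeta_k'$ for every integer $s\ge1$. Moreover, $\phi(sa_i)\le sv_i(s)+sa_i1_{\{a_i>1\}}$. Therefore
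$$\sum_{i\in J_k}\phi(sa_i)\le7ps^2+s\zeta_k\le8ps^2+\zeta_k^2.$$
For real $s\ge0$, applying this with $\lfloor s\rfloor+1$ gives
$$\sum_{i\in J_k}\phi(sa_i)\le16p(s^2+1)+\zeta_k^2.\tag{15}$$

Let $r=2$ in the first case of the lemma and $r=\min(2+\nu,4)$ in the second. The summands $w_i=a_i1_{\{a_i>1\}}$ of $\zeta_k''$ satisfy
$$\sum_{i\in J_k}\mathrm E_{i-1}w_i\le\sum_{i\in J_k}\mathrm E_{i-1}w_i^2\le3p,\qquad\sum_{i\in J_k}\mathrm E_{i-1}w_i^r\le C\sum_{i\in J_k}d_i^{r/2}\le C.$$
Rosenthal's inequality [12, Theorem 2.12] states that martingale differences $u_i$ satisfy
$$\mathrm E\Big|\sum u_i\Big|^r\le C_r\Big[\mathrm E\Big(\sum\mathrm E_{i-1}u_i^2\Big)^{r/2}+\sum\mathrm E|u_i|^r\Big].$$
Apply it to $u_i=1_F1_{\{i\in J_k\}}(w_i-\mathrm E_{i-1}w_i)$, with $F\in\mathcal F_{\sigma_{k-1}}$. Together with the exponential moment of $\zeta_k'$, this yields $\mathrm E(\zeta_k^r\mid\mathcal F_{\sigma_{k-1}})\le C$.

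In the first case, $\sum_k\zeta_k^2/\psi(k)$ has finite expectation. Since $\psi$ is nondecreasing, $\sum_{k\le N}\zeta_k^2=O(\psi(N))$ almost surely. In the second case, the martingale differences $\zeta_k^2-\mathrm E(\zeta_k^2\mid\mathcal F_{\sigma_{k-1}})$ are bounded in $L^{r/2}$, with $1<r/2\le2$. Their averages therefore tend to zero almost surely [12, Theorem 2.18], and $\sum_{k\le N}\zeta_k^2=O(N)$.

Now apply (15) with $s=s_k$, sum over $k\le k_n$, and use (13) and (14). In both cases, there is a finite random $Y_1$ such that, simultaneously for all $n$ and all $h\in\mathbb R^p$,
$$\sum_{i=1}^n\phi(\eta_i\|Z_ih\|)\le32p\|h\|_{G_n}^2+Y_1\psi(L(G_n)).\tag{16}$$

*Step 3: countable families.* For $j=1,2,\dots$, let $\{\xi_i^{(j)}\}_i$ be martingale differences with $\|\xi_i^{(j)}\|\le\eta_i$, and put $S_n^{(j)}=\sum_{i\le n}Z_i^T\xi_i^{(j)}$. For all real $x$,
$$e^{x-\phi(|x|)}\le1+x+x^2.$$
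Indeed, $e^x\le1+x+x^2$ if $|x|\le1$. If $|x|>1$, the left side is at most one and the right side is at least one. Taking $x=h^TZ_i^T\xi_i^{(j)}$, we see that
$$M_n^{(j)}(h)=\exp\Big(h^TS_n^{(j)}-\sum_{i\le n}\phi(\eta_i\|Z_ih\|)-\|h\|_{G_n}^2\Big)$$
is a supermartingale with initial value $e^{-\|h\|^2}$. Hence $\sum_jj^{-2}\int_{\mathbb R^p} M_n^{(j)}(h)\,dh$ is a nonnegative supermartingale with finite initial value. It is bounded in $n$ by a finite random $Y_2$.

Put $c=32p+1$. By (16),
$$Y_2\,j^2e^{Y_1\psi(L(G_n))}\ge\int_{\mathbb R^p} e^{h^TS_n^{(j)}-c\|h\|_{G_n}^2}\,dh=\frac{(\pi/c)^{p/2}}{(\det G_n)^{1/2}}\exp\Big(\frac{\|S_n^{(j)}\|^2_{G_n^{-1}}}{4c}\Big).$$
Since $\log\det G_n\le p\,\psi(L(G_n))$, there is a finite random $Y_3$ such that
$$\|S_n^{(j)}\|_{G_n^{-1}}^2\le Y_3\big[\psi(L(G_n))+\log j\big]\quad\text{for all }n\text{ and }j.\tag{17}$$

*Step 4: chaining.* For $l\ge0$, let $\Theta_l\subset\Theta$ be a $2^{-l}$-net with at most $C2^{dl}$ points. Assign to level $l$ the sequences $\xi_i(t)$ with $t\in\Theta_l$, and also the sequences
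$$2^{l-v-2}\,1_{\{\Delta_i\le2^v\}}\,[\xi_i(t)-\xi_i(t')],$$
where $v$ is an integer with $0\le v<l$, $t\in\Theta_l$, $t'\in\Theta_{l-1}$ and $\|t-t'\|\le2^{2-l}$. By (U), all of these are martingale differences bounded in norm by $\eta_i$. Enumerate them level by level. A sequence of level $l$ then has an index $j$ with $\log j\le C(l+1)$.

Given $n$ and $t\in\Theta$, let $v=\lceil\log_2\Delta_n\rceil$, so that the indicators above equal one for $i\le n$. Choose $t_l\in\Theta_l$ within distance $2^{-l}$ of $t$. By continuity,
$$S_n(t)=S_n(t_v)+\sum_{l>v}[S_n(t_l)-S_n(t_{l-1})].$$
Applying (17) to each term gives
$$\|S_n(t)\|_{G_n^{-1}}\le CY_3^{1/2}\sum_{l\ge v}2^{v-l}\big[\psi(L(G_n))+l\big]^{1/2}\le CY_3^{1/2}\big[\psi(L(G_n))+v\big]^{1/2}.$$
The right side does not depend on $t$, which proves the lemma. $\square$

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *Adv. Neural Inf. Process. Syst.* 24 (2011), 2312–2320.

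[2] F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4 (2010), 384–414.

[3] R. M. Balan, L. Dumitrescu, I. Schiopu-Kratina. The asymptotically optimal estimating equation for longitudinal data. Strong consistency. arXiv:0807.2090.

[4] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.* 48 (2012), 1148–1185.

[5] Y.-c. I. Chang. Strong consistency of maximum quasi-likelihood estimate in generalized linear models via a last time. *Statist. Probab. Lett.* 45 (1999), 237–246.

[6] K. Chen, I. Hu, Z. Ying. Strong consistency of maximum quasi-likelihood estimators in generalized linear models with fixed and adaptive designs. *Ann. Statist.* 27 (1999), 1155–1163.

[7] Z. Chen, Z. Wang, Y.-c. I. Chang. Sequential estimation for GEE with adaptive variables and subject selection. arXiv:1903.00593.

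[8] V. H. de la Peña, M. J. Klass, T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32 (2004), 1902–1933.

[9] A. V. den Boer, B. Zwart. Mean square convergence rates for maximum quasi-likelihood estimators. *Stoch. Syst.* 4 (2014), 375–403.

[10] L. Dumitrescu, I. Schiopu-Kratina. Asymptotic results with estimating equations for time-evolving clustered data. arXiv:2011.14017.

[11] L. Fahrmeir, H. Kaufmann. Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. *Ann. Statist.* 13 (1985), 342–368.

[12] P. Hall, C. C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.

[13] T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10 (1982), 154–166.

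[14] H. Li. Adaptive control for general nonlinear stochastic systems. arXiv:2610.35182.

[15] K.-Y. Liang, S. L. Zeger. Longitudinal data analysis using generalized linear models. *Biometrika* 73 (1986), 13–22.

[16] J. M. Ortega, W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, 1970.

[17] M. Xie, Y. Yang. Asymptotics for generalized estimating equations with large cluster sizes. *Ann. Statist.* 31 (2003), 310–347.

[18] C. Yin, H. Zhang, L. Zhao. Rate of strong consistency of maximum quasi-likelihood estimator in multivariate generalized linear models. *Comm. Statist. Theory Methods* 37 (2008), 3115–3123.

[19] L. Zhang, B. Wahlberg, S. Zhang. Stochastic adaptive control for systems with nonlinear parameterization: almost sure stability and tracking. arXiv:2604.06980.
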